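# Sharp growth rates in the converse passivity theorem for linear plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant that is not passive can be destabilized by a passive environment. This paper determines how far this converse passivity theorem extends to exponential growth rates, for stable, strictly proper, finite-dimensional, linear time-invariant plants. If $\nu$ is the least nonnegative shift that makes the plant positive real, then no passive environment produces a growth rate above $\nu$. We prove that every rate below $\nu/2$ is exceeded with a strictly passive linear environment having at most one state, whatever the number of ports. The constant $1/2$ cannot be improved, even with nonlinear, time-varying or infinite-dimensional environments. On the other hand, a nonlinear spring can produce exactly twice the worst rate of linear time-invariant environments, and this is the largest possible advantage. Finally, when two ports are terminated by separate environments, no positive constant can replace $1/2$, even after optimal diagonal weighting of the plant.

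## 1. Introduction

Converse passivity theorems explain why a robot that must touch an unknown passive environment is designed to be passive itself. Colgate and Hogan (1988) proved such a theorem for linear one-ports and identified springs and masses as the critical environments. Khong and van der Schaft (2017) formulated converses for nonlinear environments by means of the S-procedure, and proposed large-scale interconnections for further study. Their journal version (Khong and van der Schaft, 2018) states the results for a class of linear plants, with a gain bound that is uniform over the environments. Constructive converses for linear time-invariant (LTI) multiports are given by Mabrok and Shamma (2016) and Khong and Kao (2019), and a state-space argument based on energy extraction by Stramigioli (2015).

These results decide whether an instability can occur. They do not say how fast it develops, which matters whenever some lack of passivity has to be tolerated. The direct passivity theorem does have a version with rates, obtained by exponential weighting; see Desoer and Vidyasagar (1975), and Hu and Seiler (2016) for integral quadratic constraints. If the shifted plant $G(s+\nu)$ is positive real, then the closed loop grows with exponent at most $\nu$. The question addressed here is whether this version has a converse.

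Let $G$ be stable, strictly proper and rational, and let $\nu\ge0$ be the least such shift. Let $\rho$ be the worst growth rate over all passive environments, and $\lambda$ the worst rate over the finite-dimensional LTI ones. Section 3 proves that

$$
\tfrac12\,\nu\ \le\ \lambda\ \le\ \rho\ \le\ \nu, \tag{1}
$$

where the first inequality is the new one. The qualitative converse is the special case that $\nu>0$ implies $\lambda>0$.

Section 4 shows that (1) cannot be improved. Its main example is a third-order one-port for which no passive environment of any kind does appreciably better than $\nu/2$. Thus the passivity test, which is exact for the existence of exponentially growing trajectories, can overestimate their rate by a factor arbitrarily close to two. A second example has $\rho=2\lambda$. A third shows that the loss is unbounded for a two-port with a separate environment at each port.

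The closest earlier work on the location of unstable poles comes from circuit theory. Desoer and Kuh (1960) studied, one complex frequency at a time, which natural frequencies an active device can acquire in an LTI passive embedding; see also Kuh and Rohrer (1967). That work concerns $\lambda$. To our knowledge, the universal comparison of $\lambda$ with $\nu$ and the sharpness results for nonlinear environments are new.

## 2. Notation and preliminaries

Let $\mathbf L_2$ be the space of square-integrable $\mathbb R^m$-valued functions on $[0,\infty)$, with norm $\|\cdot\|_2$. Let $P_T$ denote truncation to $[0,T)$, and $\mathbf L_{2e}$ the space of functions whose truncations lie in $\mathbf L_2$. We write $\operatorname{He}M=(M+M^*)/2$ and $\mathbb C_a=\{s:\operatorname{Re}s>a\}$. A holomorphic function $g$ is called *real* if $g(\bar s)=\overline{g(s)}$.

An *environment* is a causal map $\Sigma:\mathbf L_{2e}\to\mathbf L_{2e}$. It is *passive* if

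$$
\int_0^T y^T(\Sigma y)\,dt\ge0\qquad\forall y\in\mathbf L_{2e},\ T>0,
$$

and *strictly passive* if the right-hand side can be replaced by $\epsilon(\|P_Ty\|_2^2+\|P_T\Sigma y\|_2^2)$ for some $\epsilon>0$. A proper real-rational transfer matrix $Z$ defines a passive environment exactly when it is positive real, that is, holomorphic with $\operatorname{He}Z\ge0$ on $\mathbb C_0$.

A *plant* is an LTI system, initially at rest, whose transfer matrix $G$ is square, real-rational, strictly proper and stable. We study the interconnection

$$
u=e-w,\qquad y=Gu,\qquad w=\Sigma y, \tag{2}
$$

which is the configuration with one external signal in Khong and van der Schaft (2017). A *trajectory* is a solution of (2) with $e\in\mathbf L_2$ and $y,w\in\mathbf L_{2e}$. Its *growth rate* is

$$
\chi(y):=\limsup_{T\to\infty}\frac1T\log\big(1+\|P_Ty\|_2\big).
$$

The energy delivered to a passive environment along a trajectory is denoted by

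$$
E(t):=\int_0^t y^Tw\ \ge 0 .
$$

**Definition 1.** For a plant $G$, let $\rho(G)$ be the supremum of $\chi(y)$ over all passive environments and all trajectories. Let $\lambda(G)$ be the same supremum restricted to proper real-rational positive real environments. The *passivity abscissa* of $G$ is

$$
\nu(G):=\inf\{\sigma\ge0:\ \operatorname{He}G(s)\ge0\ \ \forall s\in\mathbb C_\sigma\}\in[0,\infty].
$$

Equivalently, $\nu(G)$ is the infimum of the $\sigma\ge0$ for which

$$
\int_0^T\exp(-2\sigma t)\,u^T(Gu)\,dt\ge0\qquad\forall u\in\mathbf L_{2e},\ T>0. \tag{3}
$$

All upper bounds below hold for every trajectory, and all lower bounds come from well-posed loops. The results are therefore unchanged if well-posedness is required in Definition 1. The following facts are standard.

**Lemma 2.** *Let $G$ be a plant.*

*(i) $\lambda(G)\le\rho(G)\le\nu(G)$.*

*(ii) If $Z$ is proper, real-rational and positive real, and $\det(I+GZ)$ vanishes at $s_1\in\mathbb C_0$, then the loop with environment $Z$ has a trajectory with $\chi(y)\ge\operatorname{Re}s_1$.*

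*Proof.* (i) The first inequality is immediate. For the second, assume that $G\ne0$ and $\nu=\nu(G)<\infty$, and take a minimal realization $(A,B,C)$ with state $x$. The positive real lemma, applied to $G(s+\nu)$, gives $P>0$ with $PA+A^TP\le2\nu P$ and $PB=C^T$. Hence $H=\frac12x^TPx+E$ satisfies $\dot H\le2\nu H+e^Ty$. Since $|y|^2$ is bounded by a multiple of $H$, for every $\epsilon>0$ we have $\dot H\le(2\nu+\epsilon)H+C_\epsilon|e|^2$. Gronwall's inequality yields $\chi(y)\le\nu$.

(ii) The transfer matrix from $e$ to $y$ is $\Phi=(I+GZ)^{-1}G$. It has a pole at $s_1$, because $(I+GZ)^{-1}=I-\Phi Z$ and $Z$ is holomorphic there. Take $e$ to be $\exp(-t)$ times a suitable coordinate vector. The Laplace transform of $y$ then has a pole at $s_1$, while it is holomorphic on $\mathbb C_{\chi(y)}$. ∎

## 3. Growth guaranteed by lack of passivity

In this section the first inequality in (1) is proved. The factor two comes from the following lemma, which concerns a one-port tested against springs and masses.

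**Lemma 3.** *Let $a>0$, and let $g\not\equiv0$ be real and holomorphic on $\mathbb C_a$. Suppose that, for every $\kappa>0$, neither $g(s)+\kappa s$ nor $g(s)+\kappa/s$ vanishes on $\mathbb C_a$. Then $g$ has no zeros,*

$$
|\arg g(s)|<\pi-|\arg s|\qquad\forall s\in\mathbb C_a, \tag{4}
$$

*and $\operatorname{Re}g(s)>0$ whenever $\operatorname{Re}s\ge2a$.*

*Proof.* By hypothesis, $sg(s)$ and $g(s)/s$ take no negative real values. By the open mapping theorem they do not vanish either. In particular, $g>0$ on $(a,\infty)$.

Let $\theta=\operatorname{Im}\log g$, with the branch of the logarithm that is real on $(a,\infty)$. The continuous functions $\theta(s)\pm\arg s$ vanish on the real axis and never equal $\pi$ or $-\pi$. Both therefore have modulus less than $\pi$, which is (4).

On the quadrant $\operatorname{Re}s>a$, $\operatorname{Im}s>0$, define

$$
\psi(s):=2\arg(s-a)-\arg s .
$$

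The functions $\pm\theta-\psi$ are bounded and harmonic there. They tend to zero at every point of $(a,\infty)$. At a point $a+j\omega$ with $\omega>0$, the boundary value of $\psi$ is $\pi-\arg s$, so their upper limits are nonpositive by (4).

The maximum principle for bounded harmonic functions on a quadrant permits finitely many exceptional boundary points (Ransford, 1995, Section 3.6), here $a$ and $\infty$. It gives $|\theta|\le\psi$.

Finally, $0<\psi<\pi$, and $\psi(s)$ is the argument of

$$
\frac{(s-a)^2}{s}=s-2a+\frac{a^2}{s}.
$$

This number has positive real part when $\operatorname{Re}s\ge2a$, so $|\theta(s)|<\pi/2$ at such points. The lower quadrant follows by conjugation. ∎

To reduce a multiport to a one-port, we connect it to a memoryless passive network with one additional port. The next lemma provides a network through which the lack of passivity remains visible.

**Lemma 4.** *(i) If $X,W\in\mathbb R^{n\times2}$ and $\operatorname{He}(X^TW)>0$, then there is a real matrix $M$ with $\operatorname{He}M>0$ and $MX=W$.*

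*(ii) If $u,y\in\mathbb C^m$ and $\operatorname{Re}u^*y<0$, then there are $f,v\in\mathbb C$ and a real matrix $M$ such that*

$$
\operatorname{He}M>0,\qquad M\begin{bmatrix}y\\ f\end{bmatrix}=-\begin{bmatrix}u\\ v\end{bmatrix},\qquad \operatorname{Re}(\bar fv)>0. \tag{5}
$$

*Proof.* (i) The matrix $W^TX$ is invertible, and its inverse has positive definite Hermitian part. Let $\Pi$ be the orthogonal projector onto $(\operatorname{ran}X)^\perp$, and put

$$
M:=W(W^TX)^{-1}W^T+\Pi .
$$

Then $MX=W$ and $\operatorname{He}M\ge0$. If $\xi^TM\xi=0$ for a real vector $\xi$, then $W^T\xi=0$ and $\xi=X\zeta$ for some $\zeta$. Hence $\zeta=0$ and $\xi=0$.

(ii) Put $U=[\operatorname{Re}u\ \ \operatorname{Im}u]$, $Y=[\operatorname{Re}y\ \ \operatorname{Im}y]$ and $Q=-\operatorname{He}(Y^TU)$. Then $\operatorname{tr}Q=-\operatorname{Re}u^*y>0$. The matrix $Q'=Q-\frac14(\operatorname{tr}Q)I$ satisfies $Q'<Q$ and also has positive trace.

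Let $q_1\ge q_2$ be the eigenvalues of $Q'$, with orthonormal eigenvectors $r_1,r_2$, and let $q_-=\max(0,-q_2)<q_1$. Define the row vectors

$$
F:=\sqrt{q_1}\,r_1^T+\sqrt{q_-}\,r_2^T,\qquad V:=\sqrt{q_1}\,r_1^T-\sqrt{q_-}\,r_2^T .
$$

Then

$$
\operatorname{He}(F^TV)=q_1r_1r_1^T-q_-r_2r_2^T\le Q'<Q,\qquad FV^T=q_1-q_->0 .
$$

Part (i) applies to $X=\begin{bmatrix}Y\\F\end{bmatrix}$ and $W=-\begin{bmatrix}U\\V\end{bmatrix}$, since $\operatorname{He}(X^TW)=Q-\operatorname{He}(F^TV)>0$. Taking $f=F_1+jF_2$ and $v=V_1+jV_2$ gives (5). ∎

**Theorem 5.** *Every plant $G$ satisfies*

$$
\tfrac12\nu(G)\le\lambda(G)\le\rho(G)\le\nu(G).
$$

*More precisely, for every $0<a<\nu(G)/2$ there is a stable, proper, strictly passive real-rational environment $Z$ of McMillan degree at most one such that $\det(I+GZ)$ has a zero in $\mathbb C_a$.*

*Proof.* By Lemma 2, it suffices to prove the second statement. Since $\nu(G)>2a$, there are $s_0\in\mathbb C_{2a}$ and $u\in\mathbb C^m$ such that $y=G(s_0)u$ satisfies $\operatorname{Re}u^*y<0$. Take $f,v,M$ as in (5), and partition

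$$
M=\begin{bmatrix}D&b\\-c^T&\delta\end{bmatrix}.
$$

Then $\operatorname{He}D>0$ and $\delta>0$. If $\det(I+GD)$ has a zero in $\mathbb C_a$, take $Z=D$. Otherwise,

$$
g:=\delta+c^T(I+GD)^{-1}Gb
$$

is real and holomorphic on $\mathbb C_a$.

By (5), $u=-Dy-bf$ and $v=c^Ty-\delta f$. Substituting $y=G(s_0)u$ gives $v=-g(s_0)f$, and so $\operatorname{Re}g(s_0)<0$. Lemma 3 now provides $\kappa>0$ and a function $h(s)=\kappa s$ or $h(s)=\kappa/s$ such that $g+h$ has a zero in $\mathbb C_a$. Define

$$
Z(s):=D+\frac{bc^T}{\delta+h(s)} .
$$

This transfer matrix is proper and stable, and has McMillan degree at most one. The determinant formula for a rank-one update gives

$$
\det(I+GZ)=\det(I+GD)\,\frac{g+h}{\delta+h},
$$

which has a zero in $\mathbb C_a$.

It remains to verify strict passivity. For $s\in\mathbb C_0$ and $\xi\in\mathbb C^m$, put $\varphi=c^T\xi/(\delta+h(s))$. Then $M$ maps $(\xi,\varphi)$ to $(Z(s)\xi,-h(s)\varphi)$, whence

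$$
\operatorname{Re}\xi^*Z(s)\xi=\begin{bmatrix}\xi\\ \varphi\end{bmatrix}^*(\operatorname{He}M)\begin{bmatrix}\xi\\ \varphi\end{bmatrix}+|\varphi|^2\operatorname{Re}h(s)\ \ge\ \mu|\xi|^2 .
$$

Here $\mu>0$ is the least eigenvalue of $\operatorname{He}M$. Since $Z$ is bounded on $\mathbb C_0$, it is strictly passive. ∎

The construction of $Z$ uses only that $G$ is real and holomorphic on $\mathbb C_a$, and that $\operatorname{He}G\ge0$ fails somewhere in $\mathbb C_{2a}$. It therefore also produces a zero of $\det(I+GZ)$ for systems with feedthrough or delays.

## 4. Limits of the converse theorem with rates

Theorem 5 uses very simple environments, so one might expect general passive environments to recover the full rate $\nu$. We show first that they need not improve on $\nu/2$. We then exhibit a plant for which they do recover $\nu$, and finally consider separate environments.

The first and third examples have the form

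$$
\dot y=(2I-S)y-Kd+u,\qquad \dot x=\omega Jx+\omega\Gamma^Td,\qquad d=y-\Gamma x. \tag{6}
$$

Here $x\in\mathbb R^2$, $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, $K,\omega>0$, $S=-S^T$, and $\Gamma$ is either $[1\ \ 0]$ or $I_2$. One may think of a mass with negative damping whose velocity $y$ is strongly damped whenever it departs from the motion of an oscillator. Along any trajectory with a passive environment,

$$
H:=\tfrac12|y|^2+\frac{K}{2\omega}|x|^2+E\ \ge\ \tfrac12|y|^2,\qquad \dot H=2|y|^2-K|d|^2+e^Ty. \tag{7}
$$

Put $\tau=2\pi/\omega$ and $\mathcal I_k=[k\tau,(k+1)\tau]$. Write $\|\cdot\|_{(k)}$ for the $L_2$ norm on $\mathcal I_k$, and $\hat H_k$ for the maximum of $H$ on $\mathcal I_k$.

**Lemma 6.** *Consider a trajectory of (6) with a passive environment.*

*(i) The free oscillation $x^\circ(t)=\exp(\omega J(t-k\tau))\,x(k\tau)$ satisfies $\|y-\Gamma x^\circ\|_{(k)}\le8\|d\|_{(k)}$.*

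*(ii) Suppose that there are $\beta>0$ and $c_0\ge0$ such that*

$$
2\|y\|_{(k)}^2-K\|d\|_{(k)}^2\le2\beta\tau\hat H_k+c_0\|e\|_{(k)}\|y\|_{(k)}\qquad\forall k\ge0. \tag{8}
$$

*Then $\chi(y)\le\beta\exp(5\tau)$.*

*Proof.* (i) Variation of constants gives $|x-x^\circ|\le\omega\sqrt\tau\,\|d\|_{(k)}$ on $\mathcal I_k$. Hence $\|x-x^\circ\|_{(k)}\le2\pi\|d\|_{(k)}$. Now use $y-\Gamma x^\circ=d+\Gamma(x-x^\circ)$ and $1+2\pi<8$.

(ii) By (7), $\dot H\le5H+\frac12|e|^2$. Therefore

$$
\hat H_k\le\exp(5\tau)\big(H(k\tau)+\tfrac12\|e\|_2^2\big),\qquad \|y\|_{(k)}^2\le2\tau\hat H_k. \tag{9}
$$

Fix $\beta'>\beta$. Integrating (7) over $\mathcal I_k$, and using (8), (9) and Young's inequality, gives

$$
H((k+1)\tau)\le\big(1+2\beta'\tau\exp(5\tau)\big)H(k\tau)+C,
$$

with $C$ independent of $k$. Thus $H(k\tau)=O(\exp(2\sigma k\tau))$, where $\sigma=\beta'\exp(5\tau)$. By (9), the same bound holds for $\|P_{k\tau}y\|_2^2$. Let $\beta'\downarrow\beta$. ∎

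The idea behind the next theorem is that the plant generates energy in proportion to its *mean* kinetic energy. Since $E\ge0$ at every instant, the total energy must cover the *peak* kinetic energy. For a sinusoid, the peak is twice the mean.

**Theorem 7.** *For every $\epsilon>0$ there is a single-input single-output plant $G$ with three states such that*

$$
2-\epsilon\le\nu(G)\le2\qquad\text{and}\qquad\rho(G)\le1+\epsilon .
$$

*Proof.* Choose $\theta\in(0,\pi/2)$ so small that $\beta:=(1+\theta)/\cos^2\theta<1+\epsilon$. Put

$$
C_\theta:=8+\frac{4\sqrt{\pi/\theta}}{\cos\theta},\qquad K:=2(1+1/\theta)\,C_\theta^2>2 .
$$

Consider (6) with $\Gamma=[1\ \ 0]$ and $S=0$. The frequency $\omega$ will be taken large, with $K$ fixed. The transfer function is given by

$$
\frac1{G(s)}=s-2+KR(s),\qquad R(s)=\frac{s^2+\omega^2}{s^2+\omega s+\omega^2}.
$$

The characteristic polynomial is

$$
s^3+(\omega+K-2)s^2+(\omega^2-2\omega)s+(K-2)\omega^2 .
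$$

By the Routh test it is Hurwitz for large $\omega$, so $G$ is a plant.

The function $R=(1+\omega s/(s^2+\omega^2))^{-1}$ is positive real, so $\nu(G)\le2$. For each fixed $\sigma\in(0,2)$ we have $R(\sigma+j\omega)\to0$ as $\omega\to\infty$. Hence $\operatorname{Re}G(\sigma+j\omega)<0$ for large $\omega$, and $\nu(G)\to2$.

Now take any passive environment and any trajectory. On $\mathcal I_k$, write $\Gamma x^\circ=r\cos(\omega t+\phi)$ with $r\ge0$. The subset of $\mathcal I_k$ on which $|\cos(\omega t+\phi)|\ge\cos\theta$ has measure $\ell=2\theta\tau/\pi$. Taking $L_2$ norms on this subset, and using $|y|^2\le2\hat H_k$ and Lemma 6(i), gives

$$
r\sqrt\ell\,\cos\theta\le\sqrt{2\ell\hat H_k}+8\|d\|_{(k)} .
$$

A second application of Lemma 6(i) yields

$$
\|y\|_{(k)}\le r\sqrt{\tau/2}+8\|d\|_{(k)}\le\frac{\sqrt{\tau\hat H_k}}{\cos\theta}+C_\theta\|d\|_{(k)} .
$$

Since $(p+q)^2\le(1+\theta)p^2+(1+1/\theta)q^2$, it follows that

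$$
2\|y\|_{(k)}^2\le2\beta\tau\hat H_k+K\|d\|_{(k)}^2 .
$$

This is (8) with $c_0=0$. Therefore $\rho(G)\le\beta\exp(10\pi/\omega)$, which is less than $1+\epsilon$ for large $\omega$. ∎

In Theorem 7, nonlinear environments have almost no advantage over LTI ones. In general, Theorem 5 bounds their advantage by $\rho\le2\lambda$. The following result shows that this bound is attained by a hardening spring.

**Theorem 8.** *The plant $G(s)=(s+4)/(s+1)^2$ satisfies $\lambda(G)=1$ and $\rho(G)=\nu(G)=2$. The rate $2$ is attained by the time-invariant lossless environment*

$$
\dot q=y,\qquad q(0)=0,\qquad w=\sinh q, \tag{10}
$$

*for an input $e$ supported in $[0,1]$.*

*Proof.* Put $g(s)=1/G(s)=s-2+9/(s+4)$. Its real part is positive on $\mathbb C_2$, and $\operatorname{Re}g(\sigma+j\omega)\to\sigma-2$ as $\omega\to\infty$. Hence $\nu(G)=2$, and Theorem 5 gives $\lambda(G)\ge1$ and $\rho(G)\le2$.

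*LTI environments.* Let $\kappa>0$. The zeros of $g+\kappa s$ are roots of $(s+1)^2+\kappa s(s+4)$, and lie in the open left half-plane. With $s=p+1$, the zeros of $g+\kappa/s$ are roots of

$$
p^3+5p^2+(8+\kappa)p+4+5\kappa ,
$$

which is Hurwitz because $5(8+\kappa)>4+5\kappa$. Thus Lemma 3 applies with $a=1$.

Every nonzero scalar positive real function satisfies $|\arg Z(s)|\le|\arg s|$ on $\mathbb C_0$ (Brune, 1931). By (4), the closed-loop transfer function $1/(g+Z)$ therefore has no pole in $\mathbb C_1$. This also holds for $Z=0$, and so $\lambda(G)=1$.

*The nonlinear spring.* The environment (10) is passive, with $E=\cosh q-1$. The closed loop is

$$
\dot y=2y-9z-\sinh q+e,\qquad\dot z=-4z+y,\qquad\dot q=y .
$$

The function $H=\frac12y^2+\frac92z^2+\cosh q-1$ satisfies

$$
\dot H=2y^2-36z^2+ey, \tag{11}
$$

so solutions exist for all time.

For an integer $n\ge2$, choose $e$ on $[0,1]$ so that $y(t)=nt^{n-1}$ there, and put $e=0$ afterwards. Then $y(1)=n$, $q(1)=1$ and $0\le z(1)\le1$. For $t\ge1$, (11) gives $H(t)\le(n^2/2+6)\exp(4(t-1))$, and hence $|q(t)|=O(t+\log n)$. Since $\frac{d}{dt}(z-q)=-4(z-q)-4q$, the same estimate holds for $z$. Thus

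$$
1+q(t)^2+z(t)^2\le C(t+\log n)^2\qquad(t\ge1), \tag{12}
$$

with an absolute constant $C$.

For $0<\epsilon<1$, put $\gamma=4(1-\epsilon)$ and $L_\epsilon=H-\epsilon qy$. The added term is the one used in the virial theorem of mechanics. Note that

$$
\tfrac12H-q^2\le L_\epsilon\le\tfrac32H+q^2. \tag{13}
$$

For $t\ge1$, direct differentiation gives

$$
\begin{aligned}
\dot L_\epsilon-\gamma L_\epsilon={}&\epsilon\big(y^2+(\gamma-2)qy\big)+9\epsilon qz-(54-18\epsilon)z^2\\
&+\epsilon q\sinh q-\gamma(\cosh q-1).
\end{aligned}
$$

The first term is at least $-\epsilon q^2$, and the last line is bounded below as a function of $q$. By (12), $\dot L_\epsilon-\gamma L_\epsilon\ge-C_\epsilon(t+\log n)^2$. Integration gives, for $t\ge t_0\ge1$,

$$
L_\epsilon(t)\ge\exp(\gamma(t-t_0))\,\big[L_\epsilon(t_0)-C'_\epsilon(t_0+\log n)^2\big], \tag{14}
$$

where $C'_\epsilon$ depends only on $\epsilon$.

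First take $\epsilon=1/2$ and $t_0=1$. Since $L_{1/2}(1)\ge(n^2-n)/2$, we may fix $n$ so that the bracket in (14) is positive. By (12) and (13), $H$ then grows at least exponentially along this trajectory.

Consequently, for every $\epsilon\in(0,1)$, the bracket in (14) is positive once $t_0$ is large enough. Letting $\epsilon\downarrow0$ shows that $\liminf_{t\to\infty}t^{-1}\log H(t)\ge4$. Finally, (11) gives $H(T)\le H(1)+2\|P_Ty\|_2^2$ for $T\ge1$, so $\chi(y)\ge2$. ∎

It follows that no homogeneous linear inequality holds between the three rates beyond those implied by (1).

**Corollary 9.** *The closed convex cone generated by the triples $(\lambda(G),\rho(G),\nu(G))$ of plants with $\nu(G)<\infty$ is exactly the cone defined by (1).*

*Proof.* The cone (1) is generated by $(1,1,2)$, $(1,2,2)$ and $(2,2,2)$. The first is a limit of triples by Theorems 5 and 7, and the second is attained in Theorem 8.

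For the third, we show that $G'=\operatorname{diag}(G,G)$ has all three rates equal to $\nu(G)$. Suppose that $s_0\in\mathbb C_0$, $y=G(s_0)u$ and $\operatorname{Re}u^*y<0$. Put $u'=(u,ju)$ and $y'=(y,jy)$, and form $U',Y'$ from their real and imaginary parts as in Lemma 4. Then

$$
-\operatorname{He}(Y'^TU')=-(\operatorname{Re}u^*y)\,I_2>0 .
$$

Lemma 4(i) gives a real $D$ with $\operatorname{He}D>0$ and $Dy'=-u'$. Hence $(I+G'(s_0)D)y'=0$, with $y'\ne0$. By Lemma 2, $\lambda(G')\ge\nu(G)=\nu(G')$. Apply this to the plant of Theorem 8. ∎

So far, one environment has had access to all the ports. In a network it is more natural to terminate each port separately, so that $w_i=\Sigma_iy_i$ with every $\Sigma_i$ passive. Let $\rho_{\rm sep}(G)$ be the supremum of $\chi(y)$ over such environments.

The natural certificate now has one weight per port, as in the S-procedure of Megretski and Treil (1993). Define

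$$
\nu_{\rm diag}(G):=\inf\{\nu(\Lambda G):\ \Lambda>0\text{ diagonal}\}.
$$

For a separate environment $\Sigma$, the map $\Sigma\Lambda^{-1}$ is again passive. Lemma 2 therefore gives $\rho_{\rm sep}\le\nu_{\rm diag}$. In contrast with Theorem 5, this inequality cannot be reversed up to any constant.

**Theorem 10.** *There are constants $c_1,c_2>0$ and, for all sufficiently large $\Omega$, two-port plants $G_\Omega$ with four states such that*

$$
\nu_{\rm diag}(G_\Omega)\ge c_1\qquad\text{and}\qquad\frac1\Omega\le\rho_{\rm sep}(G_\Omega)\le\frac{c_2}{\Omega}.
$$

*Proof.* Put $c=64\big(2+16\pi(2\pi+\frac12)\big)$ and $K=4c+2$. Let $G_\Omega$ be the system (6) with $\Gamma=I_2$, $S=\Omega J$ and $\omega=1$. The vector $\xi=(1,-j)^T$ satisfies $J\xi=j\xi$, and

$$
G_\Omega(s)\xi=\frac{\xi}{g(s)},\qquad g(s):=s-2+j\Omega+K\frac{s-j}{s-j+1}.
$$

The eigenvalues of (6) are the two roots of $(s-2+j\Omega)(s-j+1)+K(s-j)$ and their conjugates. As $\Omega\to\infty$, one root tends to $j-1$. The real parts of the two roots sum to $1-K$, so the other has real part tending to $2-K<0$. Thus $G_\Omega$ is a plant for large $\Omega$.

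*Lower bounds.* With $c_1=2/(K+1)$,

$$
\operatorname{Re}g(c_1+j)=c_1-2+\frac{Kc_1}{c_1+1}<0 .
$$

Hence $\operatorname{Re}\xi^*\Lambda G_\Omega(c_1+j)\xi<0$ for every $\Lambda>0$, and $\nu_{\rm diag}(G_\Omega)\ge c_1$.

Next, attach the spring $(\Omega+1)/s$ to each port. We have

$$
g(s)+\frac{\Omega+1}{s}=\frac{(s-j)(s+j(\Omega+1))}{s}-2+K\frac{s-j}{s-j+1}.
$$

With $s=j+p/\Omega$, this converges to $p-2$ locally uniformly in $p$ as $\Omega\to\infty$. By Hurwitz's theorem, it has a zero with $\operatorname{Re}s=(2+o(1))/\Omega$. Lemma 2(ii) gives $\rho_{\rm sep}(G_\Omega)\ge1/\Omega$ for large $\Omega$.

*Upper bound.* Take any trajectory with separate passive environments. Passivity at each of the two ports shows that

$$
F(t):=\tfrac12y_1(t)^2+\int_0^ty_1w_1
$$

satisfies $0\le F\le H$. Moreover,

$$
\dot F=2y_1^2+\Omega y_1y_2-Ky_1d_1+e_1y_1 .
$$

Fix $k$, and abbreviate $\|\cdot\|_{(k)}$ to $\|\cdot\|$. For every interval $\mathcal I\subset\mathcal I_k$ it follows that

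$$
\Omega\int_{\mathcal I}y_1y_2\le\hat H_k+K\|y\|\|d\|+\|e\|\|y\|. \tag{15}
$$

Write $x^\circ=r(\cos(t+\phi),\sin(t+\phi))^T$. Since $\mathcal I_k$ has length $2\pi$, it contains an interval $\mathcal I$ of length $\pi/2$ on which $\sin(2t+2\phi)\ge0$. For this interval,

$$
\int_{\mathcal I}x_1^\circ x_2^\circ=\frac{r^2}2=\frac{\|x^\circ\|^2}{4\pi}.
$$

Let $\eta=y-x^\circ$, so that $\|\eta\|\le8\|d\|$ by Lemma 6(i). Since $|y_1y_2-x_1^\circ x_2^\circ|\le|x^\circ||\eta|+\frac12|\eta|^2$, Young's inequality gives

$$
\frac{\|x^\circ\|^2}{8\pi}\le\int_{\mathcal I}y_1y_2+\big(2\pi+\tfrac12\big)\|\eta\|^2 .
$$

Together with $\|y\|^2\le2\|x^\circ\|^2+2\|\eta\|^2$, this yields

$$
\|y\|^2\le16\pi\int_{\mathcal I}y_1y_2+c\|d\|^2 .
$$

Now insert (15). For $\Omega\ge16\pi K$, the term $16\pi K\|y\|\|d\|/\Omega$ is at most $\frac12(\|y\|^2+\|d\|^2)$. Recalling that $K=4c+2$, we obtain

$$
2\|y\|^2-K\|d\|^2\le\frac{64\pi}{\Omega}\big(\hat H_k+\|e\|\|y\|\big).
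$$

This is (8) with $\tau=2\pi$ and $\beta=16/\Omega$. Lemma 6(ii) completes the proof, with $c_2=16\exp(10\pi)$. ∎

Physically, this plant generates energy only while its velocity is close to a circular motion. During such a motion, the gyroscopic term moves an energy of order $\Omega|y|^2$ back and forth between the ports. A common environment can pass that energy straight from one port to the other. Separate environments must store it, and accumulating this reserve slows the growth.

Finally, linearity of the plant cannot simply be dropped from Theorem 5. Saturating the negative damping in Theorem 8 gives the system

$$
\dot y=2\tanh y-9z+u,\qquad\dot z=-4z+y.
$$

Its linearization is the plant of Theorem 8, so for every $\sigma<2$ the inequality (3) fails for some small input. Yet with any passive environment, $H=\frac12y^2+\frac92z^2+E$ satisfies $\dot H\le(2+|e|)\sqrt{2H}$. Every trajectory therefore has growth rate zero.

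## 5. Conclusions

For stable, strictly proper rational plants, the converse passivity theorem extends to exponential growth rates with a sharp loss of a factor two. Environments with at most one state achieve this guarantee, and admitting all passive environments does not improve it. The same factor is the largest advantage that general passive environments can have over LTI ones. With separate environments, the corresponding comparison with diagonally weighted passivity fails already for two ports. The problem of computing $\rho(G)$ exactly for a given plant is not settled here.

## References

Brune, O. (1931). Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency. *Journal of Mathematics and Physics*, 10, 191–236.

Colgate, J.E. and Hogan, N. (1988). Robust control of dynamically interacting systems. *International Journal of Control*, 48(1), 65–88.

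Desoer, C.A. and Kuh, E.S. (1960). Bounds on natural frequencies of linear active networks. In *Proc. Symposium on Active Networks and Feedback Systems*. Polytechnic Institute of Brooklyn.

Desoer, C.A. and Vidyasagar, M. (1975). *Feedback Systems: Input-Output Properties*. Academic Press.

Hu, B. and Seiler, P. (2016). Exponential decay rate conditions for uncertain linear systems using integral quadratic constraints. *IEEE Transactions on Automatic Control*, 61(11).

Khong, S.Z. and Kao, C.-Y. (2019). Converse theorems for integral quadratic constraints. arXiv:1905.10600.

Khong, S.Z. and van der Schaft, A. (2017). Converse passivity theorems. arXiv:1701.00249.

Khong, S.Z. and van der Schaft, A. (2018). The converse of the passivity and small-gain theorems for input-output maps. *Automatica*; arXiv:1707.00148.

Kuh, E.S. and Rohrer, R.A. (1967). *Theory of Linear Active Networks*. Holden-Day.

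Mabrok, M.A. and Shamma, J. (2016). Passivity analysis of higher order evolutionary dynamics and population games. arXiv:1609.04952.

Megretski, A. and Treil, S. (1993). Power distribution inequalities in optimization and robustness of uncertain systems. *Journal of Mathematical Systems, Estimation, and Control*, 3(3), 301–319.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Stramigioli, S. (2015). Energy-aware robotics. In *Mathematical Control Theory I*, Lecture Notes in Control and Information Sciences 461, 37–50. Springer.
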